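\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BSR}{\operatorname{BSR}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{remark}[Thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Gap of at Most One: SOS Ranks of $m\times4$ Biquadratic Forms and $\BSR(3k+1,4)=8k+3$ for $k\ge1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximum sum-of-squares (SOS) rank $\BSR(m,4)=\BSR(4,m)$ of real SOS biquadratic forms in $m\times4$ variables. Xu, Cui and Qi proved that $\BSR(4,3)\ge8$. Xu and Qi later showed that $\lfloor(8m+1)/3\rfloor\le\BSR(m,4)\le 8m/3+O(\log\log m)$, and found the exact value for finitely many $m$.

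Our main result removes the unbounded error term: $\BSR(m,4)\le\lfloor 8m/3\rfloor+1$ for every $m\ge2$. Hence $\BSR(3k+1,4)=8k+3$ for every $k\ge1$, and for every other $m\ge2$ the value is one of two consecutive integers.

The proof uses the curvature of the boundary of the set of sums of $r$ squares to bound the rank of certain Gram matrices from below. This bound is additive over copies of a form, so an asymptotic estimate can be applied to many copies, and its error disappears in the limit.
\end{abstract}

\section{Introduction}
Let $m,n\ge2$, $\vx=(x_1,\dots,x_m)$ and $\vy=(y_1,\dots,y_n)$. A real biquadratic form $P(\vx,\vy)$ is a \emph{sum of squares (SOS)} if
\[
P=u_1^2+\dots+u_r^2
\]
for some real bilinear forms $u_i(\vx,\vy)$. The least such $r$ is its \emph{SOS rank} $\sos(P)$. We write $\BSR(m,n)=\BSR(n,m)$ for the largest SOS rank of an $m\times n$ SOS form. The following results are known.

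\begin{itemize}
\item $\BSR(m,2)=m+1$ \cite{BPSV19}.
\item $\BSR(4,3)\ge8$, which is the main theorem of Xu, Cui and Qi \cite{XCQ26}. In fact $\BSR(m,3)=2m$ for $m\ge3$ \cite{BSSV22,BDZ26}.
\item $\BSR(4,4)\ge11$ \cite{QC26} and $\BSR(5,5)=17$ \cite{XQ26b}.
\item For $m\ge2$, Xu and Qi \cite[Theorems 1.1 and 1.3]{XQ26a} proved
\[
\Big\lfloor\frac{8m+1}{3}\Big\rfloor\le\BSR(m,4)\le\frac{8m}{3}+\frac{\log_2\log_2m}{3}+\frac56,
\]
with equality on the left for $m=2,3,5,6,9,12,15$ and for $m=3k+1$, $1\le k\le17$.
\end{itemize}

So when one set has four variables, as in \cite{XCQ26}, only finitely many values have been determined, and the gap between the bounds is unbounded. Our main result, Theorem~\ref{thm:main}, is that
\[
\BSR(m,4)\le\Big\lfloor\frac{8m}{3}\Big\rfloor+1\qquad(m\ge2).
\]
The gap is therefore at most one, and it closes whenever $m\equiv1\pmod 3$:
\[
\BSR(3k+1,4)=8k+3\qquad(k\ge1).
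\]
To our knowledge this is the first infinite family of exact values with $\min(m,n)\ge4$. For $m\equiv0,2\pmod3$ we do not decide between the two remaining candidates.

The closest earlier work is \cite{XQ26a}. The lower bound and the slope $8/3$ are due to that paper. So are several of our tools: the spaces $S(W)$, the relations $\Pi_s$, the sign argument by which one unit of rank accounts for three dimensions of $S(W)$, and the count of mixed relations along a full row. We also follow \cite{BDZ26,XQ26b} in examining a general boundary point of the set of sums of $r$ squares. The new step is to pass from such a point to a sum of many copies of it. This needs a rank bound that survives the passage, and a rank reduction on the radical of the boundary normal. All of these ingredients, and the lower bound, are proved below.

Section 2 introduces Pl\"ucker relations and standard spaces. Section 3 reduces Gram tensors to standard spaces and estimates their rank there. Section 4 describes a general boundary point. Section 5 proves the main theorem, and Section 6 lists what remains open.

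\section{Pl\"ucker Relations and Standard Spaces}
Let $A$ be the space of linear forms in $\vx$, whose elements we call \emph{rows}. Let $B=\spn(y_1,\dots,y_4)$, and let $V=A\otimes B$ be the space of bilinear forms. For $u,v\in V$ put $u\odot v=\frac12(u\otimes v+v\otimes u)$, and define the linear map $\mu$ on $\Sym^2V$ by $\mu(u\odot v)=uv$.

A \emph{PSD tensor on} a subspace $W\subseteq V$ is a sum $G=\sum u_i\odot u_i$ with $u_i\in W$. Thus $\sos(P)$ is the least rank of a PSD tensor $G$ with $\mu(G)=P$. The trace of $G$ in the monomial basis is the sum of the coefficients of the $x_i^2y_j^2$ in $P$. Hence these tensors form a compact set, and the set $\Sigma_r$ of sums of $r$ squares is closed.

The space of \emph{relations} on $W$ is $I(W)=\Sym^2W\cap\ker\mu$. The space $I(V)$ is spanned by the \emph{rectangles} $(ab)\odot(a'c)-(ac)\odot(a'b)$, where $a,a'\in A$ and $b,c\in B$. Let $\cor(W)$ be the largest integer such that every PSD tensor on $W$ is congruent modulo $I(W)$ to a PSD tensor of rank at most $\dim W-\cor(W)$.

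Suppose $W''\subseteq W'$ and $u_i\in W'$. An orthogonal change of the $u_i$ preserves $\sum u_i\odot u_i$, and a suitable one puts all but at most $\dim(W'/W'')$ of them in $W''$. Therefore
\begin{equation}\label{eq:split}
\begin{gathered}
\text{every PSD tensor on $W'$ is congruent modulo $I(W'')$}\\
\text{to a PSD tensor of rank at most }\dim W'-\cor(W'').
\end{gathered}
\end{equation}

We regard $s=(s_1,\dots,s_4)\in A^4$ as the linear map $B\to A$ with $s(y_i)=s_i$. Its \emph{minors} are $s_{ij}=s_iy_j-s_jy_i\in V$. Put
\[
s_1^\pm=s_{12}\pm s_{34},\qquad s_2^\pm=s_{13}\pm s_{42},\qquad s_3^\pm=s_{14}\pm s_{23},
\]
and define the \emph{Pl\"ucker relation}
\begin{equation}\label{eq:pl}
\Pi_s=s_{12}\odot s_{34}+s_{13}\odot s_{42}+s_{14}\odot s_{23}
=\frac14\sum_{i=1}^3\bigl(s_i^+\odot s_i^+-s_i^-\odot s_i^-\bigr).
\end{equation}
Expanding gives
\begin{equation}\label{eq:exp}
\Pi_s=\sum_{i<j}\pm\bigl((s_iy_k)\odot(s_jy_l)-(s_iy_l)\odot(s_jy_k)\bigr),
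\end{equation}
where $k<l$ are the two indices other than $i,j$. So the $\Pi_s$ lie in $I(V)$ and span it. For $W\subseteq V$ set
\[
S(W)=\{s:\text{all }s_{ij}\in W\},\qquad S^+(W)=\{s:s_1^+,s_2^+,s_3^+\in W\},
\]
\[
\sigma(W)=\dim S(W),\qquad j(W)=\dim\Big\{(w_1,\dots,w_4)\in W^4:\sum w_iy_i=0\Big\}.
\]
Then $S(W)\subseteq S^+(W)$, and $\Pi_s\in I(W)$ for $s\in S(W)$.

\begin{Def}
A finite family $(s^\nu)$ in $A^4$ is \textbf{null} if $\sum_\nu\Pi_{s^\nu}=0$. Its \textbf{row space} is the span of all the components $s_i^\nu$.
\end{Def}

By \eqref{eq:exp}, a family is null if and only if
\begin{equation}\label{eq:null}
\sum_\nu s^\nu(b)\wedge s^\nu(c)=0\quad\text{in }\Lambda^2A\qquad(b,c\in B).
\end{equation}
In particular, linear maps of $A$ take null families to null families.

\begin{Def}
A \textbf{standard space} of type $(n,z)$ is a space $W=\bigoplus_{i=1}^na_i\otimes H_i$, where the rows $a_i$ are independent, $H_i=\ker\gamma_i$ with $0\ne\gamma_i\in B^*$ for $i\le z$, and $H_i=B$ for $i>z$. It is \textbf{reduced} if $H_1,\dots,H_z$ are distinct.
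\end{Def}

\begin{Lem}\label{lem:std}
Let $W$ be standard of type $(n,z)$.
\begin{itemize}
\item[(i)] Both $S(W)$ and $S^+(W)$ consist of the maps $s(b)=\sum_i\xi_i(b)a_i$ with $\xi_i\in B^*$ and $\xi_i\in\R\gamma_i$ for $i\le z$. Moreover $\sigma(W)=4n-3z$ and $j(W)=6n-3z$.
\item[(ii)] If the $\Pi_s$ with $s\in S(W)$ span $I(W)$, then $W$ is reduced.
\end{itemize}
\end{Lem}
\begin{proof}
(i) If $s_1^+\in W$, all components of $s$ lie in the span of the $a_i$, so $s(b)=\sum\xi_i(b)a_i$. For $i\le z$ let $p_{kl}=\xi_i(y_k)\gamma_i(y_l)-\xi_i(y_l)\gamma_i(y_k)$. Membership in $S^+(W)$ requires $p_{34}=-p_{12}$, $p_{42}=-p_{13}$ and $p_{23}=-p_{14}$. Since $p_{12}p_{34}+p_{13}p_{42}+p_{14}p_{23}=0$, all $p_{kl}$ vanish, that is, $\xi_i\in\R\gamma_i$. Conversely such maps lie in $S(W)$. The formula for $j(W)$ holds because the multiplication map $H_i\otimes B\to\Sym^2B$ has kernel $\Lambda^2H_i$.

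(ii) Suppose $z\ge2$ and $H_1=H_2$. Projection onto the rows $a_1,a_2$ takes each $s\in S(W)$ to a map of rank at most one, so it kills $\Pi_s$. But it fixes the nonzero rectangles on $\spn(a_1,a_2)\otimes H_1$.
\end{proof}

The next lemma produces standard spaces from null families. Its first part uses Moore's argument for flat bilinear forms \cite{Mo77}; compare also \cite[Lemma 4.3]{XQ26a}.

\begin{Lem}\label{lem:null}
Let $T:V\to E$ be linear with kernel $W$, and write $T_ba=T(ab)$. Let $A_1$ be the row space of a null family in $S(W)$, and let $E_1=T(A_1\otimes B)$.
\begin{itemize}
\item[(i)] There is $b\in B$ with $T_bA_1=E_1$.
\item[(ii)] If the map $A_1^4\to E_1^6$, $s\mapsto(Ts_{ij})_{i<j}$, has rank at most $3\dim E_1$, then $W\cap(A_1\otimes B)$ is a standard space whose rows span $A_1$.
\end{itemize}
\end{Lem}
\begin{proof}
We may assume $A_1\ne0$. In a basis of $A_1$, let $M_c$ be the matrix with columns $s^\nu(c)$. By \eqref{eq:null} and the definition of $S(W)$,
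\begin{equation}\label{eq:M}
M_bM_c^\top=M_cM_b^\top,\qquad T_cM_b=T_bM_c\qquad(b,c\in B).
\end{equation}

(i) Choose $b$ so that $M_b$ has maximal rank, and suppose $M_b^\top\xi=0$. For any $c$ we can write $M_c^\top\xi=M_b^\top\eta$, since otherwise $M_{b+tc}$ would have larger rank for small $t\neq0$. Then
\[
\|M_c^\top\xi\|^2=\xi^\top M_cM_b^\top\eta=\xi^\top M_bM_c^\top\eta=0.
\]
The columns of all the $M_c$ span $A_1$, so $\xi=0$. Thus $M_b$ is onto $A_1$, and \eqref{eq:M} gives $T_cA_1\subseteq T_bA_1$ for all $c$.

(ii) Extend $b_1=b$ to a basis $b_1,\dots,b_4$ of $B$. In this basis the six components of the map are $T_{b_l}s(b_k)-T_{b_k}s(b_l)$ for $k<l$. By (i), the three components with $k=1$ already map onto $E_1^3$. The rank hypothesis therefore shows that if these three vanish, then all six vanish.

Let $A_0=A_1\cap\ker T_b$ and $a\in A_0$. Take $s(b_k)=a$ for one $k\ge2$, and let $s$ vanish on the other basis vectors. We obtain $T_{b_l}a=0$ for $l\ne k$. Varying $k$ gives $A_0\otimes B\subseteq W$.

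Now pass to $A_1/A_0$, keeping the same notation. Then $T_b$ is an isomorphism onto $E_1$, and we put $\Theta_c=T_b^{-1}T_c$. For $s(c)=\Theta_ca$ the first three components vanish. The vanishing of the other three says that the $\Theta_c$ commute. By \eqref{eq:M}, $M_c=\Theta_cM_b$. The matrix $\Gamma=M_bM_b^\top$ is positive definite and $\Theta_c\Gamma=M_cM_b^\top$ is symmetric. So the matrices $\Gamma^{-1/2}\Theta_c\Gamma^{1/2}$ are symmetric and commute, and the $\Theta_c$ have a common real eigenbasis.

Lift this basis to $a_1,\dots,a_z\in A_1$. Then $T(a_ic)=\gamma_i(c)T_ba_i$ with $\gamma_i(b)=1$, and the vectors $T_ba_i$ are independent. Hence $W\cap(A_1\otimes B)=(A_0\otimes B)\oplus\bigoplus_ia_i\otimes\ker\gamma_i$.
\end{proof}

\section{Rank Reduction on Standard Spaces}
We first reduce a PSD tensor to a standard space, using only a prescribed space $K$ of relations. This restriction will be essential in Section 5.

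\begin{Prop}[Reduction to a standard space]\label{prop:red}
Let $W\subseteq V$, $S_*\subseteq S(W)$ and $K\subseteq I(W)$ be subspaces, with $\Pi_s\in K$ for all $s\in S_*$. Assume that the row space $A_1$ of every null family in $S_*$ satisfies
\begin{equation}\label{eq:hyp}
S^+(W)\cap A_1^4\subseteq S_*,\qquad I\bigl(W\cap(A_1\otimes B)\bigr)\subseteq K.
\end{equation}
Then for every PSD tensor $G$ on $W$ there are subspaces $W''\subseteq W'\subseteq W$ such that:
\begin{itemize}
\item[(a)] $G$ is congruent modulo $K$ to a PSD tensor on $W'$;
\item[(b)] $W''$ is a reduced standard space whose rows span the row space of a null family in $S_*$;
\item[(c)] $\sigma(W'')\ge\dim S_*-3\dim(W/W')$;
\item[(d)] $K\cap\Sym^2W'=I(W'')$.
\end{itemize}
\end{Prop}
\begin{proof}
Choose $W'\subseteq W$ of least dimension subject to (a) and to $S^+(W')\cap S_*\subseteq S(W')$. The space $W$ itself meets both conditions. Let $G'$ be the tensor in (a), and put
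\[
S'=S^+(W')\cap S_*,\qquad K'=K\cap\Sym^2W'.
\]
Since $S'$ is the kernel of a linear map $S_*\to(W/W')^3$, we have $\dim S'\ge\dim S_*-3\dim(W/W')$.

We claim that every element of $K'$ is a sum of tensors $\Pi_s$ with $s\in S'$. These sums form a convex cone in $K'$. If the cone is not all of $K'$, some nonzero functional $\lambda$ on $K'$ is nonnegative on it. Among the PSD tensors in $G'+K'$, which form a compact set, choose $G''$ minimizing $\lambda(G''-G')$. The convex set $\{G''+X:X\in K',\ \lambda(X)<0\}$ contains no PSD tensor. By separation there is a nonzero functional $Z$ on $\Sym^2W'$, nonnegative on PSD tensors, with
\[
Z(G''+X)\le0\qquad(X\in K',\ \lambda(X)\le0).
\]
Taking $X=0$ gives $Z(G'')=0$. Taking $X=-\Pi_s$ then gives $Z(\Pi_s)\ge0$ for $s\in S'$.

The set $W_1=\{u\in W':Z(u\odot u)=0\}$ is a proper subspace of $W'$, and $G''$ is a PSD tensor on it. If $s\in S^+(W_1)\cap S_*$, then $s\in S'$, and \eqref{eq:pl} gives
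\[
0\le4Z(\Pi_s)=-\sum_iZ(s_i^-\odot s_i^-).
\]
Thus $s\in S(W_1)$. This contradicts the minimality of $W'$ and proves the claim.

Apply the claim to $-\sum\Pi_s$, where $s$ runs over a basis of $S'$. We obtain a null family spanning $S'$. Let $A_1$ be its row space and put $W''=W'\cap(A_1\otimes B)$. By \eqref{eq:hyp},
\[
S'\subseteq S(W'')\subseteq S^+(W')\cap A_1^4\subseteq S',
\]
so these spaces are equal, and (c) follows. For the quotient map $T:V\to V/W'$, the map in Lemma~\ref{lem:null}(ii) has kernel $S(W'')=S^+(W')\cap A_1^4$. This is also the kernel of a map $A_1^4\to E_1^3$, so the lemma applies and $W''$ is standard. The claim gives $K'\subseteq I(W'')$, and \eqref{eq:hyp} gives the reverse inclusion. This proves (d). The claim and Lemma~\ref{lem:std}(ii) now complete (b).
\end{proof}

For a standard space put $\varepsilon(W)=\sigma(W)-3\cor(W)$. We need to know that $\varepsilon(W)$ is at most $o(n)$. This also follows from \cite[Theorem 1.1]{XQ26a}, but the weak form we need has a short proof.

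\begin{Prop}[An asymptotic estimate]\label{prop:asym}
Let $L\ge4$ and $\varphi(z)=\frac98\max(L-z,0)$. Every reduced standard space $W$ of type $(n,z)$ satisfies
\[
\varepsilon(W)\le8+\varphi(z)+\frac{4n}{L}.
\]
\end{Prop}
\begin{proof}
We use induction on $n$. For $n=0$ we have $\varepsilon(W)=0$. For $n\ge1$ put $\bar z=\max(z,1)$ and
\[
A'=\Big\{\sum_{i=1}^nt_ia_i:t_1+\dots+t_{\bar z}=0\Big\},\qquad S_*=S(W)\cap(A')^4,\qquad K=I(W).
\]
Then $\dim S_*\ge\sigma(W)-4$, and \eqref{eq:hyp} holds because $S^+(W)=S(W)$. Apply Proposition~\ref{prop:red} to a tensor $G$ whose rank cannot be reduced below $\dim W-\cor(W)$. Let $W''$ have type $(n',z')$, and put
\[
p=\dim(W/W'),\qquad\Delta=\sigma(W)-\sigma(W'')\ge0,\qquad\delta=\Delta-3p.
\]
By (a) and \eqref{eq:split}, $\cor(W)\ge p+\cor(W'')$. Together with (c) this gives
\begin{equation}\label{eq:step}
\varepsilon(W)\le\varepsilon(W'')+\delta,\qquad\delta\le4.
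\end{equation}

\noindent\textbf{The number of rows drops.}
We show that $n'\le n-\bar z$. For $z=0$ this holds because the rows of $W''$ lie in $A'$. For $z\ge1$, write a null family in $S_*$ as in Lemma~\ref{lem:std}(i), with $\xi_i^\nu=t_i^\nu\gamma_i$ for $i\le z$. The definition of $A'$ gives $\sum_{i\le z}t_i^\nu\gamma_i=0$. Since $W$ is reduced, the coefficient of $a_i\wedge a_l$ in \eqref{eq:null} gives $\sum_\nu t_i^\nu t_l^\nu=0$ for distinct $i,l\le z$. Multiply the first equation by $t_l^\nu$ and sum over $\nu$. We get $\sum_\nu(t_l^\nu)^2\gamma_l=0$, so all $t_l^\nu$ vanish. Thus the row space lies in $\spn(a_{z+1},\dots,a_n)$.

In particular, \eqref{eq:step} shows that $\varepsilon\le4$ for every reduced standard space with $z=n$. So if $z'=n'$, then $\varepsilon(W)\le8$ and we are done. From now on let $z'<n'$, so that $a\otimes B\subseteq W''$ for some $a\ne0$.

\medskip
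\noindent\textbf{A positive $\delta$ increases $z$.}
Suppose $w_i\in W'$ and $\sum w_iy_i=0$. Then $\sum w_i\odot(ay_i)$ lies in $I(W')$, which equals $I(W'')$ by (d). Reducing the first tensor factor modulo $W''$ shows that all $w_i$ lie in $W''$. Hence $j(W'')=j(W')\ge j(W)-4p$. By Lemma~\ref{lem:std}(i),
\[
3z'=2j(W'')-3\sigma(W'')\ge3z-8p+3\Delta.
\]
Therefore
\begin{equation}\label{eq:zeros}
\delta\le\tfrac98(z'-z)-\tfrac18\Delta\le\tfrac98(z'-z).
\end{equation}

\noindent\textbf{The induction step.}
We have $\delta\le\varphi(z)-\varphi(z')+4z/L$. For $z'\le L$ this follows from \eqref{eq:zeros}. For $z'>L$ it follows from $\delta\le4\le\varphi(z)+4z/L$, where we use $L\ge4$. Consequently
\[
\varepsilon(W)\le8+\varphi(z')+\frac{4(n-z)}{L}+\delta\le8+\varphi(z)+\frac{4n}L.\qedhere
\]
\end{proof}

\section{The Boundary of the Sums of $r$ Squares}
Throughout this section $\dim A=m\ge2$, and we assume that an integer $r$ satisfies
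\begin{equation}\label{eq:r}
\frac{8m}3<r<\BSR(m,4).
\end{equation}
Section 5 will show that this is impossible. We use two standard consequences of semialgebraic stratification and choice \cite[Chapters 2 and 9]{BCR98}.
\begin{itemize}
\item[(S1)] Near some point, a nonempty semialgebraic set is the graph of a smooth semialgebraic map in suitable linear coordinates.
\item[(S2)] Let $M$ be a smooth semialgebraic manifold and $Y\subseteq M\times\R^d$ a semialgebraic set. Either the projection of $Y$ is nowhere dense in $M$, or it has a smooth semialgebraic section over a nonempty open subset of $M$.
\end{itemize}

Let $\Sigma^\circ$ be the interior of the SOS cone in the space of $m\times4$ biquadratic forms. It contains $\|\vx\|^2\|\vy\|^2$, the image of a positive definite tensor under the surjection $\mu$. By Euler's four-square identity, this form is a sum of $4\lceil m/4\rceil\le m+3\le r$ squares. On the other hand, $\Sigma^\circ$ is dense in the SOS cone, so it is not contained in the closed set $\Sigma_r$. Since $\Sigma^\circ$ is connected, it meets the boundary of $\Sigma_r$.

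By (S1), this boundary is a smooth graph $M$ of positive codimension inside some small open set $\mathcal U\subseteq\Sigma^\circ$. Each component of $\mathcal U\setminus M$ is contained in $\Sigma_r$ or disjoint from it, and at least one is disjoint. So either $\Sigma_r\cap\mathcal U=M$, or $M$ is a hypersurface and $\Sigma_r\cap\mathcal U$ is one of its closed sides. In both cases there is a smooth semialgebraic function $\rho$ on $\mathcal U$ with
\[
d\rho\ne0,\qquad\rho=0\text{ on }M,\qquad\rho\ge0\text{ on }\Sigma_r\cap\mathcal U.
\]
In both cases, too, a smooth curve in $\Sigma_r$ passing through $P\in M$ has its velocity there in the tangent space $\Tan_PM$.

For $P\in M$ let $\ell_P=d\rho_P$, and let $W_P$ be the radical of the nonzero symmetric form $(u,w)\mapsto\ell_P(uw)$ on $V$. If $P=\sum_{i=1}^ru_i^2$, then varying one summand shows that $u_i\in W_P$. Hence $\ell_P(P)=0$. Since $P\in\Sigma^\circ$, the form on $V$ is indefinite. After shrinking $M$ we may assume, by (S2), that
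\[
\ell_P(uw)=\langle T_Pu,T_Pw\rangle.
\]
Here $E$ is a fixed space with a nondegenerate symmetric form $\langle\cdot,\cdot\rangle$ of negative index $q\ge1$, and $T_P:V\to E$ is a smooth semialgebraic family of surjections with kernels $W_P$. Shrinking again, we may assume that $\sigma(W_P)$ is constant. The spaces $S(W_P)$ then form a smooth vector bundle on $M$.

Once $P$ is fixed we write $T=T_P$, and $\dot T_v$ for the derivative along $v\in\Tan_PM$. Note that
\begin{equation}\label{eq:flat}
\langle T_ba,T_ca'\rangle=\ell_P(aa'bc)=\langle T_ca,T_ba'\rangle.
\end{equation}

The first lemma is a dual form of the second-order condition in \cite[Lemma 2.2]{XQ26b}.

\begin{Lem}\label{lem:index}
Let $P=\sum_{i=1}^ru_i^2\in M$. The quadratic form
\[
\kappa(v)=\sum_{i=1}^r\langle\dot T_vu_i,\dot T_vu_i\rangle
\]
on $\Tan_PM$ has negative index at least $rq$.
\end{Lem}
\begin{proof}
Take a curve $P(t)$ in $M$ with $P(0)=P$ and $P'(0)=v$, and write $\ell_t=\ell_{P(t)}$. From $\ell_t(P(t))=0$ and $\ell_t(P'(t))=0$ we get $\ell_t'(P(t))=0$. Differentiating again gives $\ell_0''(P)=-\ell_0'(v)=-d^2\rho_P(v,v)$. Also $\ell_t(P)=\sum\langle T_{P(t)}u_i,T_{P(t)}u_i\rangle$ and $Tu_i=0$, so $\ell_0''(P)=2\kappa(v)$. Thus $d^2\rho_P(v,v)=-2\kappa(v)$.

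Let $V_-\subseteq V$ be a $q$-dimensional subspace on which $\ell_P(w^2)$ is negative definite. For $0\ne(w_i)\in V_-^r$, the curve $\sum(u_i+tw_i)^2$ lies in $\Sigma_r$, and its velocity is $v=2\sum u_iw_i\in\Tan_PM$. The coefficient of $t^2$ in the expansion of $\rho$ along this curve is nonnegative. Hence
\[
\kappa(v)\le\sum\ell_P(w_i^2)<0.
\]
So $(w_i)\mapsto v$ is injective, and $\kappa$ is negative definite on its image.
\end{proof}

Call $P\in M$ \emph{degenerate} if there are a totally isotropic subspace $R\subseteq E$ of dimension $k\ge1$ and a subspace $D\subseteq A$ of codimension $h$ such that
\[
h\le k,\qquad2h\le m,\qquad T_P(D\otimes B)\perp R.
\]

\begin{Lem}\label{lem:deg}
Some point of $M$ is not degenerate.
\end{Lem}
\begin{proof}
Otherwise, by (S2), we can fix $k,h$ and choose bases of $R$ and $D$ smoothly on an open subset of $M$. Fix $P$ in this subset and $u\in W_P\cap(D\otimes B)$. Differentiate the orthogonality condition and use $Tu=0$. This gives
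\begin{equation}\label{eq:move}
\langle\dot T_vu,e\rangle=-\langle T(g_v\otimes1)u,e\rangle\qquad(e\in R),
\end{equation}
where $g_v:D\to A$ is the derivative of the chosen basis of $D$. The right side depends on $v$ only through the induced map $D\to A/D$, which lies in a space of dimension $h(m-h)$.

The $k$-dimensional space of functionals $\langle T\cdot,e\rangle$, $e\in R$, vanishes on $W_P+D\otimes B$. So $W_P\cap(D\otimes B)$ has codimension at most $4h-k$ in $W_P$. After an orthogonal change, we may write $P=\sum_{i=1}^ru_i^2$ with at least $r-4h+k$ of the $u_i$ in this intersection.

By Lemma~\ref{lem:index}, the image of $v\mapsto(\dot T_vu_i)_i$ contains a maximal negative definite subspace of $E^r$. The orthogonal complement of that subspace is positive definite, so it meets $R^r$ only in zero. Hence the map
\[
\Tan_PM\to(R^*)^r,\qquad v\mapsto\bigl(\langle\dot T_vu_i,\cdot\rangle\bigr)_i,
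\]
is onto. Comparing with \eqref{eq:move} gives $(r-4h+k)k\le h(m-h)\le k(m-h)$. Thus $r\le m+3h-k\le m+2h\le2m$, contrary to \eqref{eq:r}.
\end{proof}

\begin{Prop}[The radical at a nondegenerate point]\label{prop:rad}
Let $P\in M$ be nondegenerate and $W=W_P$. Then $3\dim W-\sigma(W)\le8m$, and the row space $A_1$ of every null family in $S(W)$ satisfies $A_1\otimes B\subseteq W$.
\end{Prop}
\begin{proof}
The quadratic form
\begin{equation}\label{eq:six}
\langle e_{12},e_{34}\rangle-\langle e_{13},e_{24}\rangle+\langle e_{14},e_{23}\rangle
\end{equation}
on $E^6$ is nondegenerate. Its value at $(Ts_{ij})_{i<j}$ is $\ell_P(\mu(\Pi_s))=0$. So the map $s\mapsto(Ts_{ij})_{i<j}$ has totally isotropic image, and its rank is at most $3\dim E$. Thus $\sigma(W)\ge4m-3(4m-\dim W)$, which is the first assertion.

Take $E_1=T_bA_1$ from Lemma~\ref{lem:null}(i). Suppose that $R=E_1\cap E_1^\perp$ has dimension $k\ge1$, and let $D=\{a\in A:T_ba\perp R\}$. Its codimension $h$ is at most $k$. Also $A_1\subseteq D$ and $\dim A_1\ge\dim E_1\ge k$, so $h\le m-k$. Hence $2h\le m$.

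Let $e\in R$ and $c\in B$. Write $e=T_ba_1$ with $a_1\in A_1$, and put $e'=T_ca_1\in E_1$. By \eqref{eq:flat},
\[
\langle T_ca,e\rangle=\langle T_ba,e'\rangle\qquad(a\in A).
\]
Taking $a\in A_1$ shows that $e'\in R$. Taking $a\in D$ then shows that $T_cD\perp e$. So $P$ is degenerate, a contradiction.

Thus the form on $E_1$ is nondegenerate, and so is \eqref{eq:six} on $E_1^6$. The isotropy argument above now verifies the hypothesis of Lemma~\ref{lem:null}(ii), so $W\cap(A_1\otimes B)$ is standard. If it is smaller than $A_1\otimes B$, there is a row $a_1$ with $T(a_1c)=\gamma(c)e$ for all $c$, where $\gamma\ne0$ and $e\ne0$. Choose $b'$ with $\gamma(b')=1$. By \eqref{eq:flat},
\[
\langle T(ac),e\rangle=\gamma(c)\langle T(ab'),e\rangle\qquad(a\in A,\ c\in B).
\]
So the nonzero functional $\langle T\cdot,e\rangle$ is evaluation at a pair of nonzero real vectors $(\vx,\vy)$. It vanishes on $W$, hence $P$ vanishes at this pair. This is impossible for $P\in\Sigma^\circ$.
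\end{proof}

\section{A New Upper Bound and the Value of $\BSR(3k+1,4)$}

\begin{Thm}[A gap of at most one]\label{thm:main}
For every $m\ge2$,
\[
\Big\lfloor\frac{8m+1}3\Big\rfloor\le\BSR(m,4)\le\Big\lfloor\frac{8m}3\Big\rfloor+1.
\]
In particular, $\BSR(3k+1,4)=8k+3$ for every $k\ge1$.
\end{Thm}

\begin{proof}
\textbf{Upper bound (many copies of a boundary form).}
If the upper bound fails, then $r=\BSR(m,4)-1$ satisfies \eqref{eq:r}. By Lemma~\ref{lem:deg} there is a nondegenerate point $P=\sum_{i=1}^ru_i^2\in M$. Put $W=W_P$.

Let $N\ge1$. Take $N$ copies of the variables $\vx$ and a single copy of $\vy$. Then
\[
\widetilde W=W^{\oplus N}\subseteq A^{\oplus N}\otimes B,\qquad S(\widetilde W)=S(W)^{\oplus N}.
\]
Let $u_i^\alpha$ be the copy of $u_i$ in the $\alpha$-th summand, and set
\[
G=\sum_{\alpha=1}^N\sum_{i=1}^ru_i^\alpha\odot u_i^\alpha,\qquad K=\spn\{\Pi_s:s\in S(\widetilde W)\}.
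\]
We bound the least rank of a PSD tensor in $G+K$ from both sides.

\medskip
\noindent\textit{Step A: every PSD tensor in $G+K$ has rank at least $Nr$.}
For $v=(v_1,\dots,v_N)\in(\Tan_PM)^N$ define
\[
\Lambda_v:\widetilde W\to E,\qquad\Lambda_v(w_1,\dots,w_N)=\sum_\alpha\dot T_{v_\alpha}w_\alpha.
\]
Attach to each $X\in\Sym^2\widetilde W$ a quadratic form $\kappa_X$ in $v$, depending linearly on $X$, by the rule
\[
\kappa_{w\odot w'}(v)=\langle\Lambda_vw,\Lambda_vw'\rangle.
\]
Then $\kappa_G(v)=\sum_\alpha\kappa(v_\alpha)$, which has negative index at least $Nrq$ by Lemma~\ref{lem:index}. If $X$ is PSD of rank $d$, then $\kappa_X$ is a pullback of the form on $E^d$, so its negative index is at most $dq$. Since $q\ge1$, it suffices to prove that $\kappa_X=0$ for $X\in K$.

Let $s=(s^1,\dots,s^N)\in S(W)^{\oplus N}$. Extend each $s^\alpha$ to a smooth local section of the bundle with fibres $S(W_{P'})$, $P'\in M$. Let $\dot s^\alpha\in A^4$ be its derivative along $v_\alpha$. The minors of this section are killed by $T_{P'}$, so differentiation gives $\dot T_{v_\alpha}s^\alpha_{ij}=-T\dot s^\alpha_{ij}$. Hence the single element $s'=-\sum_\alpha\dot s^\alpha\in A^4$ satisfies
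\[
\Lambda_vs_{ij}=Ts'_{ij}\qquad\text{for all }i,j.
\]
By \eqref{eq:pl}, $\kappa_{\Pi_s}(v)=\ell_P(\mu(\Pi_{s'}))=0$, as required.

\medskip
\noindent\textit{Step B: some PSD tensor in $G+K$ has rank at most $8mN/3+o(N)$.}
We apply Proposition~\ref{prop:red} to $\widetilde W$, $S_*=S(\widetilde W)$ and $K$. To check \eqref{eq:hyp}, let $A_1$ be the row space of a null family in $S_*$. The projection of this family to each summand is a null family in $S(W)$. So $A_1\otimes B\subseteq\widetilde W$ by Proposition~\ref{prop:rad}. Hence $A_1^4\subseteq S_*$, and $I(A_1\otimes B)\subseteq K$ by \eqref{eq:exp}.

We obtain subspaces $W''\subseteq W'\subseteq\widetilde W$, where $W''$ is a reduced standard space with at most $mN$ rows. By (a), (d) and \eqref{eq:split}, the set $G+K$ contains a PSD tensor of rank $d\le\dim W'-\cor(W'')$. Using (c), then Propositions~\ref{prop:rad} and \ref{prop:asym}, we find for every $L\ge4$ that
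\[
\begin{aligned}
3d&\le3\dim W'-\sigma(W'')+\varepsilon(W'')\\
&\le N\bigl(3\dim W-\sigma(W)\bigr)+\varepsilon(W'')\\
&\le8mN+8+\frac{9L}8+\frac{4mN}L.
\end{aligned}
\]

By Step A, $d\ge Nr$. Take $L=4\sqrt N$, divide by $N$, and let $N\to\infty$. We get $3r\le8m$, which contradicts \eqref{eq:r}.

\medskip
\noindent\textbf{Lower bound (explicit blocks).}
This bound is due to Xu and Qi \cite{XQ26a}; we include a proof for completeness. Call a space $U$ of bilinear forms \emph{rigid} if:
\begin{itemize}
\item[(R1)] $I(U)=0$;
\item[(R2)] whenever $\sum w_i^2$ equals a sum of squares of elements of $U$, all $w_i$ lie in $U$;
\item[(R3)] $U\subseteq\bigoplus_ix_i\otimes H_i$ for some hyperplanes $H_i\subset B$.
\end{itemize}
The sum of the squares of a basis of a rigid space has only one PSD Gram tensor, so its SOS rank is $\dim U$.

If the monomials $x_iy_j$ spanning $U$ form a bipartite graph with no $4$-cycle, then (R1) and (R2) hold, as in \cite{CQX26}. Indeed, their pairwise products are distinct, and the coefficients of the $x_i^2y_j^2$ exclude all other monomials from the $w_i$. So for $m=0,1,2$ we have the rigid spaces
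\[
0,\qquad\spn(x_1y_1,x_1y_2,x_1y_3),\qquad\spn(x_1y_1,x_1y_2,x_1y_3,x_2y_3,x_2y_4),
\]
of dimension $\lfloor(8m+1)/3\rfloor$. It suffices to show that three more rows can add eight dimensions.

Let $U_6$ be spanned by the $x_iy_j$ with $i\ne j$ and $i,j\le3$. It satisfies (R1) and (R2). Let $U_5\subset U_6$ be the subspace on which the coefficients of $x_1y_2$, $x_2y_3$ and $x_3y_1$ sum to zero, and put
\[
U_8=U_5\oplus\spn(x_1y_4,x_2y_4,x_3y_4).
\]
The solutions of $\sum_{i=1}^3w_ix_i=0$ with $w_i\in U_6$ are
\[
w_1=t_2x_3y_2-t_3x_2y_3,\qquad w_2=t_3x_1y_3-t_1x_3y_1,\qquad w_3=t_1x_2y_1-t_2x_1y_2.
\]
They lie in $U_5$ only if $t_1=t_2=t_3=0$. The same holds with $\vx$ and $\vy$ interchanged.

Splitting a relation by its degree in $y_4$ now gives (R1) for $U_8$. Setting $y_4=0$ and using (R1) and (R2) for $U_6$ gives (R2). Condition (R3) is clear. The interchanged statement, again with a splitting by degree in $y_4$, shows that multiplication is injective on $U_8\otimes H$ for $H=\spn(y_1,y_2,y_3)$.

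Let $U$ be rigid, with hyperplanes $H_i$, and place $U_8$ on three new rows. For each $i$, multiplication is injective on $gU_8\otimes H_i$ for all $g$ in a nonempty Zariski open subset of $\mathrm{GL}(B)$. Choose $g$ in all of these finitely many subsets. By (R3), multiplication is then injective on $gU_8\otimes U$. Hence $U\oplus gU_8$ satisfies (R1). It satisfies (R2), as one sees by setting either group of rows to zero, and it satisfies (R3). This proves the lower bound.

Finally, for $m=3k+1$ both bounds equal $8k+3$.
\end{proof}

\begin{remark}
The hypothesis $m\ge2$ is needed. A positive definite form in one row and four columns requires four squares, so $\Sigma_3$ does not meet $\Sigma^\circ$ when $m=1$.
\end{remark}

\begin{remark}
We do not claim that the SOS rank itself is additive over copies of a form. Step A concerns only the Gram tensors in $G+K$, which is why Proposition~\ref{prop:red} is stated for a prescribed space of relations.
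\end{remark}

\section{Conclusion}
For $k\ge1$, Theorem~\ref{thm:main} gives
\[
\begin{gathered}
8k\le\BSR(3k,4)\le8k+1,\qquad\BSR(3k+1,4)=8k+3,\\
8k+5\le\BSR(3k+2,4)\le8k+6.
\end{gathered}
\]
The first exact value here that is not listed in \cite[Theorem 1.3]{XQ26a} is $\BSR(55,4)=147$. Three questions remain.

\begin{enumerate}
\item \textbf{The other two residues.} Is $\BSR(m,4)=\lfloor(8m+1)/3\rfloor$ for every $m\ge2$? The smallest case settled neither here nor in \cite{XQ26a} is $m=8$, where the value is $21$ or $22$.

\item \textbf{More columns.} Lemma~\ref{lem:index} does not use the number of columns, but the Pl\"ucker relations do. A replacement for them might bound the error term for other fixed $n$.

\item \textbf{Finding short decompositions.} Our upper bound is an existence statement. It would be useful to have an efficient method that writes a given $m\times4$ SOS form, $m\ge2$, as a sum of $\lfloor8m/3\rfloor+1$ squares.
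\end{enumerate}

\end{document}
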